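# Leveraging Repeated Coordinates in Sparsified Mean Estimation: The Exact Error under Spatial and Temporal Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

A server tracks the mean of $n$ slowly drifting vectors, and in each round every node sends it a random fraction $p=k/d$ of its coordinates. Jhunjhunwala et al. showed that the server can exploit spatial or temporal correlation by changing only its decoder. We ask how small the error can be made in this way, for data that do not depend on which coordinates were sent. If the vectors move by at most $\Delta$ per round, their Rand-$k$-Temporal estimator has worst-case error of order $\Delta^2/(np^3)$, and no other rule for filling in missing coordinates improves this order. We give an unbiased decoder, built from coordinates that a node has sent twice, with error $(3/\pi^2+o(1))\,\Delta^2\ln(1/p)/(np^2)$. This is optimal, including the constant. We also find the exact leading term when the drifts of different nodes are correlated, both for unbiased and for arbitrary decoders. The optimal decoders need to know neither the drift nor the correlation.

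## 1 Introduction

In sensor fusion and federated monitoring, a server repeatedly needs the average of high-dimensional vectors held by nodes with little bandwidth or memory. Rand-$k$ sparsification suits such nodes well. A node sends $k$ random coordinates of its current vector and remembers nothing.

Jhunjhunwala, Mallick, Gadhikar, Kadhe and Joshi [1] observed that much of the resulting error can be removed at the server. Their Rand-$k$-Spatial estimator uses similarity across nodes. Their Rand-$k$-Temporal estimator uses similarity across rounds, by filling in each missing coordinate with its last received value. They give the error for an arbitrary fill-in vector, which suggests that the remaining task is to predict the missing coordinates better.

We ask whether filling in is the right way to use the past at all. *With the nodes left unchanged, what is the smallest error that a decoder can guarantee for slowly drifting vectors, and how much does spatial correlation reduce it?* We find that every fill-in rule loses a factor of almost $d/k$.

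### 1.1 Main Contributions

Let $\Delta$ bound the drift per round, and let $\sigma\le\Delta$ bound the part of the drift that the nodes do not share. Write $p=k/d$, $W=\lceil d/k\rceil$ and $m=\min\{W,\sqrt n\}$.

1. *A Barrier for Fill-In Rules:* Every decoder that is unbiased conditionally on the past has worst-case error at least $\sigma^2/(8np^3)$ (Section 2). This covers all the estimators of [1].

2. *Leveraging Repeated Coordinates:* The Rand-$k$-Pairs estimator is unbiased over the randomness of all rounds together. It improves on this barrier by a factor of order $(d/k)/\ln(d/k)$ (Section 3), and it can also use spatial correlation (Section 4).

3. *The Exact Minimax Error:* For fixed $\sigma/\Delta>0$, the optimal errors are asymptotically
$$\frac{3}{\pi^2}\cdot\frac{\sigma^2\ln m+\Delta^2\ln(W/m)}{np^2}\quad\text{(unbiased decoders)},\qquad \frac{3}{\pi^2}\cdot\frac{\sigma^2\ln m}{np^2}\quad\text{(all decoders)}.$$
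The lower bounds hold for nonlinear decoders with unlimited memory (Section 5).

### 1.2 Related Work

The closest work is [1]. Its temporal recursion also appears in the optimization methods SEGA and ISEGA [2, 3], and is a coordinate-wise relative of SAGA [4]. Other work on correlated vectors changes the encoder. Examples include random projections [5], Wyner–Ziv and correlated quantizers [6, 7, 8], low-rank representations [9], codes for autoregressive sources [10], and compressed differences [11, 12]. To our knowledge, the minimax error of decoding plain Rand-$k$ messages over time has not been determined.

Using units observed twice to estimate a change is a classical idea in rotation sampling [13] and repeat-sales price indices [14]. Estimating a mean curve from sparsely observed paths is also studied in functional data analysis [15], where measurement noise leads to the usual nonparametric rates.

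Our tools are inverse-probability weighting [16], a variance argument in the spirit of [17], and the van Trees inequality [18]. The matching of our bounds follows the duality between flows and potentials in electrical networks [19]. The new ingredients are the explicit weights and a prior showing that no other use of the messages improves their leading term.

## 2 Problem Formulation

**System Model and Notation.** In round $t\ge1$, node $i\in[n]$ holds $\mathbf x_i^{(t)}\in\mathbb R^d$. It sends the values and positions of a uniformly random set of $k$ coordinates, called its *mask*. Masks are independent across nodes and rounds, and the data are fixed independently of them. We assume $p\le1/2$, and set $\mathbf x_i^{(t)}=0$ for $t\le0$. Equivalently, the server knows the starting vectors.

Fix a round $T\ge2W$. We index the past by *age*, writing $\mathbf x_i(s)=\mathbf x_i^{(T+1-s)}$, so that age 1 is the current round. Let $I_{ij}(s)$ indicate that node $i$ sent coordinate $j$ at age $s$. A bar denotes an average over nodes. The letter $C$ denotes an absolute constant that may change between occurrences, and $c_0=3/\pi^2$.

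**Spatial and Temporal Correlation.** For a tuple $\mathbf u=(\mathbf u_1,\dots,\mathbf u_n)$ of vectors or scalars, define
$$\|\mathbf u\|_{\rm tot}^2=\frac1n\sum_i\|\mathbf u_i\|^2,\qquad \|\mathbf u\|_{\rm dev}^2=\frac1n\sum_i\|\mathbf u_i-\bar{\mathbf u}\|^2 .$$
For $0<\sigma\le\Delta$, let $\mathcal X(\Delta,\sigma)$ be the set of sequences whose increments $\mathbf u=\mathbf x^{(t)}-\mathbf x^{(t-1)}$ all satisfy $\|\mathbf u\|_{\rm tot}\le\Delta$ and $\|\mathbf u\|_{\rm dev}\le\sigma$.

These are the correlation measures of [1], applied to increments. With $R_1=\sum_i\|\mathbf u_i\|^2$ and $R_2=2\sum_{i<i'}\langle\mathbf u_i,\mathbf u_{i'}\rangle$, we have
$$\|\mathbf u\|_{\rm tot}^2=\frac{R_1}{n},\qquad \frac{\|\mathbf u\|_{\rm dev}^2}{\|\mathbf u\|_{\rm tot}^2}=1-\frac{1+R_2/R_1}{n}.$$

**Estimation Error Metric.** A decoder $\hat{\mathbf x}$ is any measurable, possibly randomized, function of the messages up to round $T$. Its mean squared error (MSE) is $\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}(1)\|^2$. We consider the minimax MSE over $\mathcal X(\Delta,\sigma)$ for three classes:

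- $V_{\rm all}$, for all decoders.
- $V_{\rm unb}$, for *unbiased* decoders, which satisfy $\mathbb E\hat{\mathbf x}=\bar{\mathbf x}(1)$ on $\mathcal X(\Delta,\sigma)$.
- $V_{\rm rw}$, for *round-wise unbiased* decoders, which satisfy this conditionally on the masks of earlier rounds.

**The Limit of Filling In.** Rand-$k$-Temporal outputs
$$\hat x^{\rm temp}_j=\frac1n\sum_i\Big[b_{ij}+\frac{I_{ij}(1)}p\big(x_{ij}(1)-b_{ij}\big)\Big],$$
where $b_{ij}$ is the most recent value received in an earlier round, or $0$ if there is none. It is round-wise unbiased, and remains so for any $b_{ij}$ computed from earlier messages. The same holds for Rand-$k$-Spatial, whether applied to the vectors or to the residuals $\mathbf x_i-\mathbf b_i$. All proofs are in Appendix A.

**Theorem 1 (Round-wise Unbiased Estimation Error).** *We have*
$$\frac{\sigma^2}{8np^3}\le V_{\rm rw}\le\frac{2\Delta^2}{np^3},$$
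*and Rand-$k$-Temporal satisfies the upper bound in every round.*

## 3 Improving Rand-$k$-Temporal by Leveraging Repeated Coordinates

A stored value is typically $1/p$ rounds old, so it is off by about $\Delta/p$. Rand-$k$-Temporal corrects this whole gap using one round of messages. Averaging its last $W$ outputs divides the variance by $W$, but the average lags behind the current mean.

We correct the lag in stages. A given coordinate is sent twice within the last $\ell$ rounds with probability about $(p\ell)^2$, and the resulting difference has size about $\ell\Delta$. The change over $\ell$ rounds can therefore be estimated with variance about $\Delta^2/p^2$ per node, *whatever the value of $\ell$*. Only logarithmically many time scales lie between $1$ and $W$.

**The Weights.** Let $\kappa(y,z)=\frac{\ln z-\ln y}{z-y}$. For ages $r<s$ in $[W]$, and for $s\in[W]$ respectively, define
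$$J_{rs}=c_0\int_{r-1}^{r}\!\int_{s-1}^{s}\frac{\kappa(y,z)}{z-y}\,dz\,dy,\qquad \mu_s=c_0\int_{s-1}^{s}\!\int_W^\infty\frac{\kappa(y,z)}{z-y}\,dz\,dy .$$

**Lemma 1 (Reconstruction Identity).** *Every sequence $f$ satisfies*
$$f(1)=\sum_{s\le W}\mu_sf(s)+\sum_{r<s\le W}J_{rs}\big(f(r)-f(s)\big).$$

**The Rand-$k$-Pairs Estimator.** We estimate each term of this identity without bias. Let $\hat{\mathbf x}^{\rm temp}(s)$ be the output of Rand-$k$-Temporal at age $s$. Given a cutoff $a\in[W]$ and control vectors $\mathbf v_i(r,s)$, set
$$\hat x_j=\sum_{s\le W}\mu_s\hat x_j^{\rm temp}(s)+\frac1n\sum_i\sum_{\substack{r<s\\ a<s\le W}}J_{rs}\Big[v_{ij}(r,s)+\frac{I_{ij}(r)I_{ij}(s)}{p^2}\big(x_{ij}(r)-x_{ij}(s)-v_{ij}(r,s)\big)\Big].\tag{1}$$
Rand-$k$-Pairs uses $\mathbf v=0$. Its *full* version has $a=1$, and its *truncated* version has $a=\lceil W/m\rceil$. The server keeps the last $W$ rounds of messages, which amount to at most $2nd$ values, and the last $W$ estimates. Each node and coordinate contributes $O(1)$ observed pairs in expectation.

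**Theorem 2 (Rand-$k$-Pairs Estimation Error).** *The full version is unbiased, and on $\mathcal X(\Delta,\Delta)$ it satisfies*
$$\mathrm{MSE}\le\frac{\Delta^2}{np^2}\Big(\frac3{\pi^2}\ln W+C\sqrt{\ln W}\Big).$$
*The truncated version has $\mathrm{MSE}\le\frac{\Delta^2}{np^2}\big(\frac3{\pi^2}\ln m+C\sqrt{1+\ln m}\big)$.*

## 4 Improving Rand-$k$-Pairs by Leveraging Spatial Correlations

When the nodes drift together, a small group of them can predict the differences in (1) for the rest.

**The Rand-$k$-Pairs-Spatial Estimator.** If $m<3$, use Rand-$k$-Pairs. Otherwise put $\lambda=\ln m$ and $g=\lceil\lambda^2W/m\rceil$. The server draws a uniformly random pilot set $P$ of $\lceil n/\lambda\rceil$ nodes. Let $\tilde{\mathbf x}(s)$ be the output at age $s$ of Rand-$k$-Pairs, run on the nodes of $P$ with cutoff $\lceil W/m\rceil$. The server uses (1) with
$$\mathbf v_i(r,s)=\begin{cases}\tilde{\mathbf x}(r)-\tilde{\mathbf x}(s)&\text{if }i\notin P\text{ and }s-r>g,\\ 0&\text{otherwise.}\end{cases}$$
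The full and truncated versions are defined as before. Neither uses $\Delta$, $\sigma$ or $R_2/R_1$.

**Theorem 3 (Rand-$k$-Pairs-Spatial Estimation Error).** *The full version is unbiased, and on $\mathcal X(\Delta,\sigma)$ it satisfies*
$$np^2\,\mathrm{MSE}\le\frac3{\pi^2}\Big(\sigma^2\ln m+\Delta^2\ln\frac Wm\Big)+C\Delta^2\sqrt{\ln W}.$$
*The truncated version has $np^2\,\mathrm{MSE}\le\frac3{\pi^2}\sigma^2\ln m+C\Delta^2\sqrt{1+\ln m}$.*

## 5 Optimality of the Estimators

A decoder could also use triples of observations, fit velocities, or combine nodes nonlinearly. None of this improves the leading term.

**Theorem 4 (Minimax Estimation Error).** *Fix $\sigma/\Delta\in(0,1]$. As $p\to0$,*
$$V_{\rm unb}=\Big(\frac3{\pi^2}+o(1)\Big)\frac{\sigma^2\ln m+\Delta^2\ln(W/m)}{np^2}.$$
*As $m\to\infty$,*
$$V_{\rm all}=\Big(\frac3{\pi^2}+o(1)\Big)\frac{\sigma^2\ln m}{np^2}.$$
*Both limits are uniform in the remaining parameters. In particular, the first holds for every $n\ge1$.*

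The formulas split the time scales at $W/\sqrt n$. This is the shortest window within which *some* node is likely to send a given coordinate twice. Above this scale the server can learn the common drift, and pays only $\sigma^2$. Below it, an unbiased decoder pays the full $\Delta^2$, while a biased decoder can omit the correction. Three cases illustrate this.

1. **Few nodes ($n$ fixed).** Spatial correlation does not affect the leading term of $V_{\rm unb}$.
2. **One sender per coordinate on average ($n=d/k$).** The coefficient of $c_0\ln W/(np^2)$ in $V_{\rm unb}$ is $(\sigma^2+\Delta^2)/2$, so half of the spatial gain is available.
3. **Many nodes ($n\ge W^2$).** The spatial and temporal gains multiply, and unbiasedness costs nothing to first order.

**Comparison with Sliding Windows.** Averaging $w$ outputs of Rand-$k$-Temporal gives the guarantee $O\big(\Delta^2(w^2+1/(wnp^3))\big)$. For $n\le p^{-3}$, the best $w$ yields $O(\Delta^2/(n^{2/3}p^2))$. Truncated Rand-$k$-Pairs replaces $n^{-2/3}$ by $O((1+\ln n)/n)$.

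**Comparison with Compressed Differences.** In DASHA [12], nodes keep state and sparsify corrected differences. Applied to a fixed sequence, its recursion is unbiased in our sense and has error $O(\Delta^2/(np^2))$. Theorem 4 shows that decoding alone comes within a logarithm of this guarantee, and that the logarithm cannot be removed.

## 6 Conclusion

Filling in missing coordinates uses temporal correlation optimally, in order of magnitude, only if the estimate must be unbiased given the past. Without that requirement, repeated coordinates reduce the worst-case error by a factor of almost $d/k$, and the optimal error has an explicit leading term.

Our guarantees concern data that do not react to the masks, as in sensing and monitoring. They do not directly cover training loops, where earlier estimates determine later vectors. The lower-order constants are not optimized, and we have not tested the estimators empirically.

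## References

[1] D. Jhunjhunwala, A. Mallick, A. Gadhikar, S. Kadhe, G. Joshi. Leveraging spatial and temporal correlations in sparsified mean estimation. NeurIPS, 2021.

[2] F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: Variance reduction via gradient sketching. NeurIPS, 2018.

[3] K. Mishchenko, F. Hanzely, P. Richtárik. 99% of distributed optimization is a waste of time: The issue and how to fix it. arXiv:1901.09437.

[4] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.

[5] S. Jiang, P. Sharma, G. Joshi. Correlation aware sparsified mean estimation using random projection. NeurIPS, 2023.

[6] P. Mayekar, S. Jha, A. T. Suresh, H. Tyagi. Wyner–Ziv estimators for distributed mean estimation with side information and optimization. arXiv:2011.12160.

[7] A. T. Suresh, Z. Sun, J. H. Ro, F. Yu. Correlated quantization for distributed mean estimation and optimization. ICML, 2022.

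[8] H. Vardhan, A. Mazumdar. Collaborative compressors in distributed mean estimation with limited communication budget. arXiv:2601.18950.

[9] S. Zheng, Z. Zhang, Y. Deng, G. Min, L. Cui. Communication-efficient federated learning by exploiting spatio-temporal correlations of gradients. arXiv:2601.10491.

[10] R. Jinan, P. Parag, H. Tyagi. Tracking an auto-regressive process with limited communication per unit time. arXiv:2003.09808.

[11] E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik. MARINA: Faster non-convex distributed learning with compression. ICML, 2021.

[12] A. Tyurin, P. Richtárik. DASHA: Distributed nonconvex optimization with communication compression, optimal oracle complexity, and no client synchronization. arXiv:2202.01268.

[13] H. D. Patterson. Sampling on successive occasions with partial replacement of units. JRSS B, 1950.

[14] M. J. Bailey, R. F. Muth, H. O. Nourse. A regression method for real estate price index construction. JASA, 1963.

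[15] T. T. Cai, M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. Annals of Statistics, 2011.

[16] D. G. Horvitz, D. J. Thompson. A generalization of sampling without replacement from a finite universe. JASA, 1952.

[17] V. P. Godambe, V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations, I. Annals of Mathematical Statistics, 1965.

[18] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.

[19] R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

## A Proof of Theoretical Results

Write $\omega=1/p-1$. We use $1\le pW\le2$ and $W\le d$ throughout.

### A.1 Proof of Theorem 1

**Upper bound.** Given the earlier masks, Rand-$k$-Temporal has MSE $\frac{\omega}{n^2}\sum_i\|\mathbf x_i-\mathbf b_i\|^2$ [1, Theorem 3]. In round $t$, the value $b_{ij}$ is distributed as $x_{ij}^{(t-G)}$, where $G\ge1$ is geometric with parameter $p$. Since $\|\mathbf x^{(t)}-\mathbf x^{(t-\ell)}\|_{\rm tot}\le\ell\Delta$ for every $\ell$, the MSE is at most
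$$\frac{\omega\Delta^2}{n}\,\mathbb EG^2=\frac{\omega(2-p)\Delta^2}{np^2}\le\frac{2\Delta^2}{np^3}.$$

**Lower bound.** Take independent uniform signs $\epsilon_{ij}$ and set $x_{ij}(s)=\sigma\epsilon_{ij}(W+1-s)_+/\sqrt d$. These data lie in $\mathcal X(\Delta,\sigma)$.

Condition on the earlier masks. Let $N_j$ be the set of nodes that did not send coordinate $j$ at any of the ages $2,\dots,W$. Put $e_j=\hat x_j-\bar x_j(1)$ and $I_{ij}=I_{ij}(1)$.

If $i\in N_j$ and $I_{ij}=0$, the messages do not depend on $\epsilon_{ij}$. Hence $\mathbb E[e_j\epsilon_{ij}(1-I_{ij})]=-(1-p)\sigma W/(n\sqrt d)$. Round-wise unbiasedness gives $\mathbb E[e_j\epsilon_{ij}]=0$, so
$$\mathbb E[e_j\,\epsilon_{ij}(I_{ij}-p)]=\frac{(1-p)\sigma W}{n\sqrt d}\qquad(i\in N_j).$$
The variables $\epsilon_{ij}(I_{ij}-p)/\sqrt{p(1-p)}$ are orthonormal. Bessel's inequality therefore gives $\mathbb Ee_j^2\ge|N_j|\,\omega\sigma^2W^2/(n^2d)$.

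Finally, $\mathbb E|N_j|=n(1-p)^{W-1}\ge n/4$ and $\omega\ge1/(2p)$. Summing over $j$ proves the bound. ∎

### A.2 Proof of Lemma 1 and Properties of the Weights

Expanding $(1-u)^{-2}$ gives $\int_0^1\frac{\ln^2u}{(1-u)^2}du=\sum_{q\ge1}2/q^2=1/c_0$. The substitution $y=uz$ then shows that, for all $z,q>0$,
$$\int_0^z\kappa^2\,dy=\frac1{c_0z},\qquad \int_0^q\!\!\int_q^\infty\frac{\kappa}{z-y}\,dz\,dy=\frac1{c_0},\qquad \int_0^q\!\!\int_q^\infty\kappa^2\,dz\,dy=\int_0^1\frac{|\ln u|^3}{(1-u)^2}du<\infty.\tag{2}$$
For $q\in[W]$, the middle identity says that
$$\sum_{s\le q}\mu_s+\sum_{r\le q<s\le W}J_{rs}=1.\tag{3}$$
This is Lemma 1 for $f(s)=\mathbf 1\{s\le q\}$. These sequences span all sequences on $[W]$. ∎

**Lemma 2 (Weight Estimates).** *Let $K_{rs}=K_{sr}=(s-r)J_{rs}$ for $r<s$. With all ages in $[W]$, and for integers $1\le a\le g$:*

(a) $\sum_s\mu_s^2\le C/W$.

(b) $\sum_{r<s\le a}K_{rs}\le a-1$.

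(c) $\sum_{r<s,\ a<s\le g}K_{rs}^2\le c_0\ln(g/a)+C$.

(d) $\sum_{r<s,\ s>a,\ s-r\le g}K_{rs}^2\le c_0\ln(g/a)+C$.

(e) $\sum_r\big(\sum_{s\ne r}K_{rs}\big)^2\le CW$.

*Proof.* (a) Integration by parts in $z$ shows that $\mu_s$ is the integral over $[(s-1)/W,s/W]$ of
$$c_0\Big(\frac{\ln(1/u)}{1-u}+\frac{\ln(1/(1-u))}{u}\Big).$$
This function is square integrable on $(0,1)$, so Cauchy–Schwarz gives the claim.

(b) The sum equals $\sum_{q=1}^{a-1}\sum_{r\le q<s\le a}J_{rs}$. Each inner sum is at most 1 by (3).

(c) For $r\ge2$, we have $\kappa\le1/(r-1)$ on the unit square defining $J_{rs}$. The integral of $(s-r)/(z-y)$ over that square is at most 2. Thus $K_{rs}\le2/r$ for $s>r\ge2$. Also $K_{12}\le1$, so adjacent pairs contribute $O(1)$.

If $s-r\ge2$, then $z-y\ge1$ and $s-r\le z-y+1$ on the square. Jensen's inequality gives
$$K_{rs}^2\le c_0^2\iint\kappa^2\big(1+3(z-y)^{-1/2}\big).$$
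By (2), the first term sums to at most $c_0\ln(g/a)$. The second sums to at most
$$C\int_1^\infty z^{-3/2}dz\int_0^1\frac{\ln^2u}{(1-u)^{5/2}}\,du<\infty.$$

(d) Apply (c) to the pairs with $s\le2g$. The remaining pairs have $r>s/2$, so they contribute at most $\sum_{s>2g}16g/s^2\le8$.

(e) Adjacent pairs have $K_{rs}\le1$, and all other pairs have $K_{rs}\le2c_0\iint\kappa$. Since $\ln u/(u-1)\le Cu^{-3/4}$ for all $u>0$, we have $\kappa(y,z)\le Cy^{-1/4}z^{-3/4}$. Hence
$$\sum_{s\ne r}K_{rs}\le2+C\int_{r-1}^r(W/y)^{1/4}dy.$$
Square this and sum over $r$. ∎

### A.3 Proof of Theorems 2 and 3

**Error decomposition.** Put $\mathbf y_i(r,s)=\mathbf x_i(r)-\mathbf x_i(s)-\mathbf v_i(r,s)$. By Lemma 1, the error of (1) is $\mathbf E_1+\mathbf E_2+\frac1n\sum_i\mathbf U_i$, where
$$\mathbf E_1=\sum_s\mu_s\big(\hat{\mathbf x}^{\rm temp}(s)-\bar{\mathbf x}(s)\big),\qquad \mathbf E_2=-\sum_{r<s\le a}J_{rs}\big(\bar{\mathbf x}(r)-\bar{\mathbf x}(s)\big),$$
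$$U_{ij}=\sum_{r<s,\ s>a}J_{rs}\Big(\frac{I_{ij}(r)I_{ij}(s)}{p^2}-1\Big)y_{ij}(r,s).$$

The errors of Rand-$k$-Temporal in different rounds are martingale differences. So $\mathbb E\mathbf E_1=0$, and Theorem 1 with Lemma 2(a) gives $\mathbb E\|\mathbf E_1\|^2\le C\Delta^2/(np^2)$. Lemma 2(b) gives $\|\mathbf E_2\|\le(a-1)\Delta$.

When $\mathbf v=0$, the $\mathbf U_i$ are independent and centered. With a pilot, this holds for $i\in P$ given $P$, and for $i\notin P$ given $P$ and the pilot's masks. In both cases the $\mathbf U_i$ are centered and orthogonal. In particular, the full versions are unbiased.

**Variance of the pair terms.** The variables $Z_s=I_{ij}(s)/p-1$ are independent, with mean zero and variance $\omega$. They are also independent of node $i$'s controls. We have
$$I_{ij}(r)I_{ij}(s)/p^2-1=Z_rZ_s+Z_r+Z_s.$$
Extend $J$ and $\mathbf y_i$ symmetrically in $(r,s)$. Distinct monomials in the $Z_s$ are orthogonal, so, with sums over retained pairs,
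$$\mathbb E\|\mathbf U_i\|^2=\omega^2\sum_{r<s}J_{rs}^2\,\mathbb E\|\mathbf y_i(r,s)\|^2+\omega\sum_r\mathbb E\Big\|\sum_{s\ne r}J_{rs}\,\mathbf y_i(r,s)\Big\|^2 .$$
Let $\delta_{rs}^2=\mathbb E\|\mathbf y(r,s)\|_{\rm tot}^2/(s-r)^2$. Average over $i$, and apply Minkowski's inequality and Lemma 2(e) to the last term. This gives
$$np^2\,\mathbb E\Big\|\frac1n\sum_i\mathbf U_i\Big\|^2\le\sum_{r<s,\ s>a}K_{rs}^2\delta_{rs}^2+C\max_{r,s}\delta_{rs}^2.\tag{4}$$

**Theorem 2.** Here $\delta_{rs}\le\Delta$. By Lemma 2(c) and the triangle inequality, in every round $t\ge W$,
$$\sqrt{\mathrm{MSE}}\le(a-1)\Delta+\frac{\Delta}{p\sqrt n}\Big(\sqrt{c_0\ln(W/a)}+C\Big).\tag{5}$$
Taking $a=1$ gives the first claim. For $a=\lceil W/m\rceil$ we have $a-1\le W/\sqrt n$ and $W/a\le m$, which gives the second.

**Theorem 3.** The case $m<3$ follows from Theorem 2, so assume $m\ge3$. For every $P$, the pilot nodes have root mean square drift at most $\Delta\sqrt\lambda$ per round. Let $\bar{\mathbf x}_P$ be their mean. Applying (5) to them gives
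$$\mathbb E\|\tilde{\mathbf x}(s)-\bar{\mathbf x}_P(s)\|^2\le C\Delta^2\lambda^3(W/m)^2\le C\Delta^2g^2/\lambda .$$
Since $P$ is a uniform sample, $\bar{\mathbf x}_P(r)-\bar{\mathbf x}_P(s)$ estimates $\bar{\mathbf x}(r)-\bar{\mathbf x}(s)$ with MSE at most $\sigma^2(s-r)^2/|P|$. Moreover $|P|\ge\lambda$, because $n\ge m^2\ge\lambda^2$.

Consequently, for $s-r>g$, the common control $\mathbf v=\tilde{\mathbf x}(r)-\tilde{\mathbf x}(s)$ estimates $\bar{\mathbf x}(r)-\bar{\mathbf x}(s)$ with MSE at most $C\Delta^2(s-r)^2/\lambda$. To bound the contribution to $\delta_{rs}^2$ of the nodes outside $P$, extend the sum to all nodes and use
$$\frac1n\sum_i\|\mathbf u_i-\mathbf v\|^2=\|\mathbf u\|_{\rm dev}^2+\|\bar{\mathbf u}-\mathbf v\|^2,\qquad \mathbf u=\mathbf x(r)-\mathbf x(s).$$
The pilot nodes add at most $\Delta^2|P|/n\le2\Delta^2/\lambda$ in expectation. Therefore
$$\delta_{rs}^2\le\sigma^2+C\Delta^2/\lambda\quad(s-r>g),\qquad\delta_{rs}^2\le\Delta^2\quad(s-r\le g).$$

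Pairs with $s-r>g$ have $s>g\ge W/m$, so their $K_{rs}^2$ sum to at most $c_0\lambda+C$ by Lemma 2(c). Using Lemma 2(d) for the other pairs, the right side of (4) is at most
$$c_0\sigma^2\lambda+c_0\Delta^2\ln(g/a)+C\Delta^2 .$$
Here $\ln(g/a)\le\ln(W/m)+2\ln\lambda+1$ for the full version, and $\ln(g/a)\le2\ln\lambda+1$ for the truncated version. Adding $\mathbf E_1$ and $\mathbf E_2$ by the triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 4

Theorem 3 gives the upper bounds. For the lower bounds, we hide a common shift of all trajectories inside random drift. Lemma 3 bounds the error in terms of the cost of imitating the shift at the observed ages. Lemma 4 bounds that cost.

Multiplying both $\Delta$ and $\sigma$ by a constant multiplies the minimax errors by its square. We may therefore exceed the drift bounds by a factor $1+o(1)$.

#### A.4.1 An information inequality

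A *profile* is a real array $e=(e_i(s))_{i\in[n],\,s\ge1}$ that vanishes for $s>2W$. Let $S=(S_1,\dots,S_n)$ consist of independent subsets of $[2W]$, each containing each age independently with probability $p$. This is the law of the ages in $[2W]$ at which a fixed coordinate is sent.

**Lemma 3 (Information Inequality).** *Let $e_0,\dots,e_N$ be profiles such that, for every $s$,*
$$\sum_{q}\|e_q(s)-e_q(s+1)\|_{\rm tot}^2\le\Delta^2,\qquad\sum_q\|e_q(s)-e_q(s+1)\|_{\rm dev}^2\le\sigma^2.\tag{6}$$
*Suppose $e_{0,i}=\vartheta\varphi$ for all $i$, where $\vartheta>0$. Suppose also that for each $S$ there is $\mathbf c(S)\in\mathbb R^N$ with*
$$\sum_{q\ge1}c_q(S)\,e_{q,i}(s)=\varphi(s)\qquad\text{for all }i\text{ and }s\in S_i .$$
*Put $H=\mathbb E\|\mathbf c(S)\|^2$ and $\nu^2=\sum_{q\ge1}\bar e_q(1)^2$. Then, uniformly as $d\to\infty$,*
$$\sqrt{V_{\rm all}}\ge(1-o(1))\Big(\frac{\varphi(1)}{\sqrt{H+\vartheta^{-2}}}-\nu\Big),\qquad\sqrt{V_{\rm unb}}\ge(1-o(1))\Big(\frac{\varphi(1)}{\sqrt H}-\nu\Big).$$

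*Proof.* For $\xi=(\xi_0,\dots,\xi_N)\in(\mathbb R^d)^{N+1}$, define the data $\mathbf x_i(s)=\sum_qe_{q,i}(s)\xi_q$. Let $\rho_0$ be the density under which the entries of $\xi$ are independent $\mathcal N(0,1/d)$ variables.

Let $G(\xi)$ be the largest of the $4W$ quantities $\|\mathbf x(s)-\mathbf x(s+1)\|_{\rm tot}/\Delta$ and $\|\mathbf x(s)-\mathbf x(s+1)\|_{\rm dev}/\sigma$, for $s\le2W$. By (6), each is 1-Lipschitz in $\xi$ and has mean square at most 1. With $\theta=d^{-1/4}$, Gaussian concentration gives
$$\Pr(G>1+\theta)\le4d\,e^{-\sqrt d/2}.$$

Put $\chi=\min\{1,(1+2\theta-G)_+/\theta\}$ and use the prior density $\rho=\chi^2\rho_0/Z$. The normalizer $Z$ tends to 1, and the data exceed the drift bounds by at most the factor $1+2\theta$. The score in a direction $h$ is
$$Y_h=-\partial_h\rho/\rho=d\langle\xi,h\rangle-2\,\partial_h\chi/\chi.$$
It satisfies
$$\|Y_h\|_{L^2(\rho)}\le Z^{-1/2}(\sqrt d+2/\theta)\|h\|=(1+o(1))\sqrt d\,\|h\|.\tag{7}$$

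Take a decoder with finite worst-case MSE. Fix a coordinate $j$, all the masks, and the decoder's random seed. Let $S$ record when coordinate $j$ was sent. Let $h'$ have entry $1/\vartheta$ at position $(0,j)$, and let $h''$ have entries $c_q(S)$ at positions $(q,j)$ for $q\ge1$. All their other entries are zero.

Moving $\xi$ along $h=h'-h''$ changes no message. Hence the error $\bar x_j(1)-\hat x_j$ is affine along $h$, with slope
$$\varphi(1)-\sum_{q\ge1}c_q(S)\,\bar e_q(1)\ge\varphi(1)-\nu\|\mathbf c(S)\|.$$
Integrate by parts on each line parallel to $h$, then average over the masks and the seed. This gives
$$\mathbb E\big[(\bar x_j(1)-\hat x_j)\,Y_h\big]\ge\varphi(1)-\nu\sqrt H .$$
Since $\mathbb E\|h\|^2=H+\vartheta^{-2}$, Cauchy–Schwarz and (7) bound the MSE of coordinate $j$ from below. Summing over $j$ gives the first claim.

If the decoder is unbiased, its error is orthogonal to $Y_{h'}$, which is a function of $\xi$ alone. We may then replace $Y_h$ by $-Y_{h''}$, which gives the second claim. ∎

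#### A.4.2 Interpolation at the observed ages

Let $M\le W$ be a power of two with $\varepsilon=pM\le1$, and let $0<\eta\le1$. Call a Lipschitz function $f$ on $[1,\infty)$ *admissible* if it vanishes on $[M,\infty)$ and $|f'(y)|\le1/y$ almost everywhere. Write
$$f[r,s]=\frac{f(s)-f(r)}{s-r},\qquad\mathcal E(f)=\sum_{1\le r<s\le M}f[r,s]^2,\qquad B_\ell(y)=\min\{y,(2\ell-y)_+\}.$$
Admissible functions satisfy $|f[r,s]|\le\kappa(r,s)$. Since $\kappa$ decreases in both arguments, (2) gives, for integers $1\le a\le a'$,
$$\sum_{r<s,\ a<s\le a'}\kappa(r,s)^2\le\frac{\ln(a'/a)}{c_0},\qquad\sum_{r\le a<s}\kappa(r,s)^2\le C.\tag{8}$$

In the next lemma, $S$ is the set of observed ages of a single node. Define $\beta_f(S)=f[r,s]$ if $S\cap[1,2M)=\{r,s\}$ with $r<s<M$, and $\beta_f(S)=0$ otherwise. Then $\mathbb E\beta_f^2\le p^2\mathcal E(f)$.

**Lemma 4 (Interpolation Cost).** *Given two admissible functions, there is a finite family of functions with the following properties.*

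1. *It contains $B_M$, its members vanish on $[2M,\infty)$, and their squared Lipschitz constants sum to at most $1+14\eta^2$.*
2. *For either given function $f$ and every $S$, some linear combination of the family equals $f$ on $S$. Its coefficient vector has the form $\mathbf c_f(S)=\beta_f(S)\mathbf 1_B+\mathbf c_f'(S)$, where $\mathbf 1_B$ selects $B_M$ and*
$$\mathbb E\|\mathbf c_f'(S)\|^2\le Cp^2\big(\varepsilon\,\mathcal E(f)+1/\varepsilon\big)/\eta^2 .$$

*Proof.* For each level $\ell\in\{1,2,4,\dots,M\}$, consider $B_\ell$ and
$$A_\ell(y)=\min\{\ell,(2\ell-y)_+\},\qquad D_\ell^f(y)=\ell f(\max\{y,\ell\}),$$
for both given functions $f$. All are 1-Lipschitz. The family consists of these functions multiplied by $w_\ell=\eta(\ell/M)^{1/4}$, except that $B_M$ has weight 1. Since $4\sum_\ell w_\ell^2\le14\eta^2$, the first property holds.

*The interpolant.* Let $\ell$ be the largest level with $|S\cap[1,2\ell)|\le2$. Level 1 always qualifies. The function $f_\ell=f-D_\ell^f/\ell$ vanishes on $[\ell,\infty)$. If $S\cap[1,\ell)$ is empty, use $D^f_\ell/\ell$.

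Otherwise let $r=\min S$. Let $s$ be the second point of $S$ if it is below $\ell$, and let $s=\ell$ if not. Use
$$D^f_\ell/\ell+\alpha A_\ell+\beta B_\ell,\qquad\beta=f[r,s],\quad\alpha=\big(f_\ell(r)-\beta r\big)/\ell .$$
On $[1,\ell]$, the function $\alpha A_\ell+\beta B_\ell$ is the line agreeing with $f_\ell$ at $r$ and $s$. If $s<\ell$, then $S$ has no other point below $2\ell$. If $s=\ell$, then $\alpha=-\beta$, so this function vanishes on $[\ell,\infty)$. In either case the combination equals $f$ on $S$.

*Its cost.* Admissibility gives $|\alpha|\le(1+\ln(\ell/r))/\ell$. Also $\sum_{r<\ell}(1+\ln(\ell/r))^2\le5\ell$.

A level $\ell<M$ is selected only if $[1,4\ell)$ contains at least three points of $S$. Its contribution to $\mathbb E\|\mathbf c_f'\|^2$ is thus at most
$$\frac1{w_\ell^2}\Big[\frac{(4p\ell)^3}{\ell^2}+\sum_{r<\ell}p(4p\ell)^2\,\frac{2(1+\ln(\ell/r))^2}{\ell^2}+\sum_{r<s<\ell}p^2(4p\ell)f[r,s]^2\Big]\le\frac{Cp^3\ell\,(1+\mathcal E(f))}{w_\ell^2}.$$
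The first term accounts for $D^f_\ell$. The second accounts for $\alpha$, and for $\beta$ when $s=\ell$. The third accounts for $\beta$ when $s<\ell$. Since $\sum_\ell\ell/w_\ell^2\le CM/\eta^2$, these levels contribute at most $Cp^2\varepsilon(1+\mathcal E(f))/\eta^2$ in total.

At level $M$ we have $D_M^f=0$, so that term is omitted. When $s<M$, the coefficient $\beta$ equals $\beta_f(S)$ and is not part of $\mathbf c'_f$. The remaining coefficients contribute at most
$$\sum_{r<M}\frac{2p(1+\ln(M/r))^2}{M^2\eta^2}\le\frac{10p^2}{\varepsilon\eta^2}.\qquad∎$$

#### A.4.3 The two lower bounds

Normalize $\Delta=1$. From here on, constants may depend on the fixed $\sigma$. Let $\Lambda=\ln m$ when bounding $V_{\rm all}$, and $\Lambda=\ln W$ when bounding $V_{\rm unb}$. In both cases $\Lambda\to\infty$ and $d\to\infty$.

Let $M$ be the largest power of two not exceeding $W/\sqrt\Lambda$, and let $\eta=\Lambda^{-1/8}$. Then $\varepsilon\asymp\Lambda^{-1/2}$, so Lemma 4 gives
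$$\mathbb E\|\mathbf c_f'\|^2=O(p^2\Lambda^{3/4})\qquad\text{whenever }\mathcal E(f)=O(\Lambda).\tag{9}$$

Give each node its own copy of the family in Lemma 4, multiplied by $\sigma$, as profiles supported on that node. These profiles contribute at most $\sigma^2(1+14\eta^2)$ to each sum in (6). They contribute $O(M^2/n)=o(1/(np^2))$ to $\nu^2$. Profiles common to all nodes contribute nothing to the second sum in (6).

Write $\psi_{a,a'}(y)=\big(\ln\frac{a'}{\max\{y,a\}}\big)_+$.

**All decoders.** Take $a=\lceil W/m\rceil$, $\varphi=\psi_{a,M}$ and $\vartheta=\eta a$. The profile $\vartheta\varphi$ is $\eta$-Lipschitz, so (6) holds up to a factor $1+o(1)$.

We have $\varphi(1)=\ln(M/a)=(1+o(1))\Lambda$, and (8) gives $\mathcal E(\varphi)\le\varphi(1)/c_0$. Use the coefficients $\mathbf c_\varphi(S_i)/\sigma$ at node $i$. By (9),
$$H\le(1+o(1))\frac{np^2\Lambda}{c_0\sigma^2}.$$
Also $\vartheta^{-2}\le\Lambda^{1/4}m^2/W^2\le np^2\Lambda^{1/4}$. Lemma 3 now gives $V_{\rm all}\ge(c_0-o(1))\,\sigma^2\ln m/(np^2)$.

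**Unbiased decoders.** Take
$$a=\max\Big\{1,\Big\lfloor\frac W{\Lambda\sqrt n}\Big\rfloor\Big\},\qquad\varphi=\psi_{1,a}+\sigma^2\psi_{a,M},\qquad f=\frac{B_a}{2a},\qquad\vartheta=\eta .$$
For large $W$ we have $2a\le M$, so both $\varphi$ and $f$ are admissible. By (8), $\mathcal E(\varphi)=O(\Lambda)$. Also $\mathcal E(f)=O(1)$: the pairs with $s\le2a$ contribute at most 1, those with $r\le2a<s$ are covered by (8), and the rest contribute zero. Moreover,
$$Q:=\varphi(1)=\ln a+\sigma^2\ln\frac Ma=\ln\frac Wm+\sigma^2\ln m+O(\ln\Lambda)\asymp\Lambda .$$

Put $\tau^2=1-\sigma^2$. If $a>1$, add one more profile, equal to $\tau B_a$ at every node. It represents a common drift too brief for the server to learn. In this case
$$np^2a^2\le4/\Lambda^2,\tag{10}$$
so its contribution $\tau^2$ to $\nu^2$ is $o(1/(np^2))$. Condition (6) again holds up to a factor $1+o(1)$.

Let $\gamma_i=\beta_\varphi(S_i)$ if $S_i\cap[1,2M)$ consists of two points of $[1,a]$, and let $\gamma_i=0$ otherwise. Put $\Gamma=\sum_i\gamma_i$. All of these vanish when $a=1$. Give the common profile the coefficient $\tau\Gamma$, and give node $i$ the coefficient vector
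$$\frac1\sigma\Big[\big(\beta_\varphi(S_i)-\tau^2\gamma_i\big)\mathbf 1_B+\mathbf c'_\varphi(S_i)-2a\tau^2(\Gamma-\gamma_i)\,\mathbf c_f(S_i)\Big].\tag{11}$$
If $\gamma_i\ne0$, then $B_M=B_a$ on $S_i$. Hence (11) produces $\varphi-\tau^2\Gamma B_a$ on $S_i$. The common profile supplies $\tau^2\Gamma B_a$, so the total is $\varphi$, as Lemma 3 requires.

It remains to bound $H$. By Cauchy–Schwarz,
$$(\mathbb E\gamma_1)^2\le\Pr(\gamma_1\ne0)\,\mathbb E\gamma_1^2\le p^2a^2\,\mathbb E\gamma_1^2.$$
With (10), this gives $\mathbb E\Gamma^2\le(1+4/\Lambda^2)\,n\,\mathbb E\gamma_1^2=O(np^2\Lambda)$. The same bound holds for $\Gamma-\gamma_i$.

When $\gamma_i\ne0$, the first term of (11) equals $\sigma\gamma_i\mathbf 1_B$. Since $\tau^2+\sigma^2=1$, the common coefficient and the first terms of (11) have total expected square at most
$$(1+o(1))\,np^2\Big[\sum_{r<s\le a}\varphi[r,s]^2+\frac1{\sigma^2}\sum_{r<s,\ a<s\le M}\varphi[r,s]^2\Big]\le(1+o(1))\,np^2\Big(\frac Q{c_0}+O(1)\Big).$$
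The last step uses (8), with $|\varphi[r,s]|=\sigma^2\kappa(r,s)$ for $r\ge a$ and $|\varphi[r,s]|\le\kappa(r,s)$ otherwise.

By (9), the second terms of (11) have total expected square $O(np^2\Lambda^{3/4})$. The third terms vanish if $a=1$. Otherwise, since $\Gamma-\gamma_i$ is independent of $S_i$, (9) and (10) bound their total expected square by
$$O\big(na^2\cdot np^2\Lambda\cdot p^2\Lambda^{3/4}\big)=O(np^2\Lambda^{-1/4}).$$
Minkowski's inequality now gives $H\le(1+o(1))\,np^2Q/c_0$. By Lemma 3,
$$V_{\rm unb}\ge(c_0-o(1))\frac{Q}{np^2}=\Big(\frac3{\pi^2}-o(1)\Big)\frac{\sigma^2\ln m+\ln(W/m)}{np^2}.$$
Restoring the scale $\Delta$ completes the proof. ∎
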